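\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\size}[1]{\langle #1\rangle}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Bit Complexity of Singular Riccati Factorizations and Their Modifications for Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
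\maketitle

\begin{abstract}
Active-set solvers for Model Predictive Control (MPC) can compute and modify the Riccati factorization with a number of arithmetic operations that is linear in the horizon $N$. With semidefinite weights the factorization is discontinuous in the data, so rounding is unsafe, while exact arithmetic produces $\Theta(N^2)$ bits already for a scalar integrator. This paper shows that the quadratic cost can be avoided without guessing any rank. For convex problems with rational data and input bounds, a deterministic algorithm finds the exact null spaces of all pivot blocks and, if constraints are only added or only removed, the exact rank of the modification at every stage. It also computes the factorization, and the modification of every cost-to-go matrix, to a prescribed normwise relative accuracy in each matrix, however small that matrix is. The number of bit operations is polynomial in the stage dimension. Up to logarithmic factors, it is linear in the total number of digits in the data, in the requested accuracy, and in the integer parts of the cost-to-go matrices. No condition number enters. The method extends to the sign tests and the ratio test of a parametric active-set iteration.
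\end{abstract}

\section{Introduction}

Many solvers for Model Predictive Control (MPC) obtain their search directions from a Riccati recursion, whose operation count is linear in the prediction horizon $N$~\cite{rao}. For active-set (AS) methods, Nielsen, Ankelhed and Axehill~\cite{naa} showed that a change of the working set gives a low-rank modification of the Riccati factorization. Nielsen and Axehill~\cite{na} extended this to constraints at several time indices and to singular KKT matrices, which occur for instance when state constraints are handled through the dual problem. More recent work includes blocked and parallel modification algorithms~\cite{pp1,pp2} and structure exploiting dual AS solvers~\cite{daocp}.

These complexity results count arithmetic operations. In the singular case this leaves a gap. The formulas in~\cite{na} use pseudo-inverses, so they require the rank of a computed matrix at every stage, and an arbitrarily small rounding error can change the result completely. Exact arithmetic removes the difficulty, and efficient exact rank-one updates of matrix factorizations are available~\cite{escobedo}. However, the numbers then grow along the horizon, and merely writing down the factorization or one rank-one modification can take $\Theta(N^2)$ bits. The question studied here is whether the nearly linear dependence on $N$ survives when all ranks must be correct and bit operations are counted.

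A single cost-to-go matrix can be computed exactly in quasi-linear time by binary splitting~\cite{bernstein}, but repeating this for all stages is again quadratic. General linear solvers with bit complexity guarantees, such as~\cite{kelner}, depend on the logarithm of a condition number, which here can be of order $N$ or infinite. Relative accuracy in exponentially small entries has been obtained for diagonally dominant M-matrices with nonnegative right-hand sides~\cite{gny}, in the symmetric case in almost linear time~\cite{fgy}. Long sums of rational numbers are compared exactly in nearly linear total time in the shortest path algorithm of~\cite{kns}. None of these results covers the Riccati factorization, where cancellation occurs and every stage is defined by a different linear system. No subquadratic bound for the general semidefinite case appears to have been published.

The main contribution is Theorem~\ref{thm:main}, which concerns convex problems with input bounds, stage dimension $n$ and rational data of total size $L$. Let $P_t$ and $\tilde P_t$ be the cost-to-go matrices for two working sets. The null spaces of all pivot blocks are found exactly in $L\,(n\log L)^{O(1)}$ bit operations, and so are the ranks of all modifications $\tilde P_t-P_t$ if one working set contains the other. For any two working sets, both factorizations and all $\tilde P_t-P_t$ are obtained with normwise relative error $2^{-b}$ in $\Gamma\,(n\log\Gamma)^{O(1)}$ bit operations, where
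\begin{equation}
\Gamma\triangleq L+Nb+\sum_{t=0}^N\log\big(2+\|P_t\|+\|\tilde P_t\|\big). \label{eq:Gamma}
\end{equation}
The sum counts digits in front of the binary point. For fixed $n$ it can be dropped when computing the cost-to-go matrices, the gains and the modifications, and the accuracy can be made entrywise.

The proof has two parts. The first is an evaluation scheme for linear recursions over a binary tree that gives relative accuracy regardless of cancellation. The second shows that a recursion of subspaces by linear relations, singular or not, has exact and well-conditioned bases that are generated by such a tree, with polynomial dimension and quasi-linear size. The classical linearizations of the Riccati recursion do not have these properties. The one by minors has exponential dimension, and the one by symplectic transfer matrices needs invertible data and gives exponentially ill-conditioned bases.

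Several ingredients are borrowed. Reduction over a tree of time intervals is used in parallel Riccati methods~\cite{napar}, and well-conditioned graph bases are used in~\cite{mp}. Passing approximations of decreasing precision down a tree is the idea of scaled remainder trees~\cite{srt}. Extracting large entries first is used in~\cite{gny,fgy}, and resolving a $d$-dimensional vector at no more than $d$ scales goes back to~\cite{ft}. The nested subspaces in Sections~\ref{sec:subspace} and~\ref{sec:null} are familiar from zigzag persistence~\cite{cds}.

Throughout, $\mathbb{Z}_{i,j}=\{i,\ldots,j\}$, $X^\dagger$ is the Moore-Penrose pseudo-inverse, $\|\cdot\|$ is the spectral norm, and logarithms have base two.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:prelim} collects the computational tools. The main result is derived in Section~\ref{sec:main} and extended to search directions in Section~\ref{sec:as}. Section~\ref{sec:concl} concludes the paper.

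\section{Problem Formulation}
\label{sec:problem}

Consider, as in~\cite{na}, an MPC problem with affine dynamics, convex quadratic stage costs and bounds on the inputs. A working set $\cW$ lists the input components that are held at a bound. If $w_t$ denotes the remaining components, the problem solved in an AS iteration is
\begin{equation}
\begin{aligned}
\min_{x,w}\quad&\sum_{t=0}^{N-1}\Big(\frac12\begin{bmatrix}x_t\\w_t\end{bmatrix}^T\!Q_t\begin{bmatrix}x_t\\w_t\end{bmatrix}+l_{x,t}^Tx_t+l_{w,t}^Tw_t\Big)+\frac12x_N^TQ_{x,N}x_N+l_{x,N}^Tx_N\\
\text{s.t.}\quad&x_0=\bar x,\qquad x_{t+1}=A_tx_t+B_tw_t+a_t,\quad t\in\mathbb{Z}_{0,N-1},
\end{aligned}\label{eq:uftoc}
\end{equation}
where $x_t\in\R^{n_x}$, $Q_{x,N}\succeq0$, and $Q_t\succeq0$ has the blocks $Q_{x,t}$, $Q_{xw,t}$ and $Q_{w,t}$. No invertibility, stabilizability or detectability is assumed. Time $N$ is treated as a stage with $Q_N=Q_{x,N}$, where $w_N$ and all variables with index $N+1$ are empty. The KKT conditions are $x_0=\bar x$ and, for $t\in\mathbb{Z}_{0,N}$,
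\begin{equation}
\begin{aligned}
x_{t+1}&=A_tx_t+B_tw_t+a_t,\\
\lambda_t&=Q_{x,t}x_t+Q_{xw,t}w_t+A_t^T\lambda_{t+1}+l_{x,t},\\
0&=Q_{xw,t}^Tx_t+Q_{w,t}w_t+B_t^T\lambda_{t+1}+l_{w,t}.
\end{aligned}\label{eq:kkt}
\end{equation}
The \emph{homogeneous} problem has all $a_t$, $l_{x,t}$ and $l_{w,t}$ equal to zero.

The Riccati factorization is given by $P_N=Q_{x,N}$ and
\begin{equation}
\begin{gathered}
\begin{bmatrix}F_{t+1}&H_{t+1}\\H_{t+1}^T&G_{t+1}\end{bmatrix}=Q_t+\begin{bmatrix}A_t&B_t\end{bmatrix}^TP_{t+1}\begin{bmatrix}A_t&B_t\end{bmatrix},\\
K_{t+1}=-G_{t+1}^\dagger H_{t+1}^T,\qquad P_t=F_{t+1}-H_{t+1}G_{t+1}^\dagger H_{t+1}^T.
\end{gathered}\label{eq:ric}
\end{equation}
The matrices $G_{t+1}$ are the \emph{pivot blocks}. Semidefiniteness gives $\ker G_{t+1}\subseteq\ker H_{t+1}$~\cite{albert}. In the homogeneous problem, the minimal cost of the stages $t,\ldots,N$ from $x_t=x$ is attained and equals $\frac12x^TP_tx$. A tilde marks the quantities that belong to a second working set $\tilde\cW$, and $\tilde P_t-P_t$ is the \emph{modification} at stage $t$.

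The following examples show the difficulties with exact and with rounded arithmetic, respectively.

\begin{example}
Let $A_t=B_t=Q_{x,N}=1$, $Q_t=I$ and $\cW=\emptyset$, and let $\tilde\cW$ fix the last input. A step with a free input is $P\mapsto1+P/(1+P)$. With the Fibonacci numbers $\varphi_1=\varphi_2=1,\varphi_3=2,\ldots$, induction and Cassini's identity give, for $j\ge1$,
\[
P_{N-j}=\frac{\varphi_{2j+2}}{\varphi_{2j+1}},\qquad\tilde P_{N-j}=\frac{\varphi_{2j+1}}{\varphi_{2j}},\qquad\tilde P_{N-j}-P_{N-j}=\frac1{\varphi_{2j}\varphi_{2j+1}}.
\]
The fractions are reduced. Each of the three sequences therefore occupies $\Theta(N^2)$ bits, although $\Gamma=O(Nb)$.
\end{example}

\begin{example}
Let $A_t=I$, $B_t=[0\;\,1]^T$, $Q_t=0$ and $P_{t+1}=[1\;\,\epsilon]^T[1\;\,\epsilon]$. Then $P_t=0$ for every $\epsilon\neq0$, but $P_t=\operatorname{diag}(1,0)$ for $\epsilon=0$.
\end{example}

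\section{Computational Preliminaries}
\label{sec:prelim}

All data are rational. The \emph{size} $\size{X}$ of a matrix is one plus the total number of bits in its numerators and denominators. The size of the MPC problem is $L\ge N+1$, $n$ bounds the number of states plus inputs at a stage, and $b\ge1$ is the requested number of bits. An approximation of a number or a matrix is stored as an integer or an integer matrix times a power of two. Time is measured in bit operations on a random access machine, and all algorithms are deterministic. The notation $\Ot(\cdot)$ hides a polynomial of absolute degree in the matrix dimensions at a stage and in the logarithm of the total size of the task at hand.

\subsection{Exact elimination}

Two standard facts are used~\cite{gg,schrijver}. First, for matrices of size at most $s$, any fixed number of products, pseudo-inverses, null space computations, unnormalized Gram-Schmidt orthogonalizations and reductions to reduced row echelon form (RREF) takes time $\Ot(s)$. Second, a product of arbitrarily many matrices of total size $s$ has size $\Ot(s)$. Zero rows are always deleted from an RREF.

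\begin{lemma}
\label{lem:elim}
Consider linear equations, of total size $s$, in blocks $\xi_0,\ldots,\xi_k$ of at most $d$ unknowns each. Assume that they form $k$ groups of $O(d)$ equations, where group $j$ involves only $\xi_{j-1}$ and $\xi_j$. Then equations for the projection of the solution set onto any three or fewer blocks can be computed in time $\Ot(s)$.
\end{lemma}
\begin{proof}
Consider first the projection onto $(\xi_0,\xi_k)$. Order the other unknowns first in the augmented matrix of the whole system. The rows of its RREF that do not involve these unknowns form the RREF of the projection. Their entries are quotients of minors of the integer matrix obtained by clearing denominators row by row, and these minors are at most $2^{O(s)}$ in magnitude by Hadamard's inequality. Hence the result has size $\Ot(s)$. The same bound holds for every subchain in terms of its own size. Computing the two halves recursively and eliminating their common block therefore takes time $\Ot(s)$ on each of $O(\log(k+1))$ levels. For other choices of blocks, cut the chain at these blocks, reduce each piece to its end blocks, and eliminate once more.
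\end{proof}

\subsection{Linear trees}

Fix a balanced binary tree whose nodes are intervals $v=[r,e)=\mathbb{Z}_{r,e-1}$. The root is $[0,N+1)$, an inner node has the children $[r,m)$ and $[m,e)$, and the leaves are the stages. For positive integer \emph{weights} $s_0,\ldots,s_N$, put $s_v=\sum_{t\in v}s_t$ and $S=\sum_ts_t$. The depth is $O(\log(N+1))$, and hence
\begin{equation}
\sum_vs_v=\Ot(S).\label{eq:sum}
\end{equation}

\begin{definition}
A \emph{linear tree} of dimension $D$ with weights $s_t$ is a family of rational vectors $z_v$ with at most $D$ entries, such that $z_c=T_cz_v$ whenever $c$ is a child of $v$, where $\size{T_c}\le s_v$ and $\size{z_{\mathrm{root}}}\le S$. Only the matrices $T_c$ and the vector $z_{\mathrm{root}}$ are stored.
\end{definition}

A linear tree occupies $\Ot(S)$ bits, even if every one of its vectors has size of order $S$. The weights can always be increased. If $z_v$ and $z_v'$ are linear trees, then so are $(z_v,z_v')$ and $z_v\otimes z_v'$, with weights $\Ot(s_t+s_t')$.

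\section{Computing the Riccati Factorization and Its Modifications}
\label{sec:main}

Section~\ref{sec:eval} shows how accurate numbers are read from a linear tree, and Section~\ref{sec:subspace} how a recursion of subspaces is converted into one. The singular pivot blocks are treated in Section~\ref{sec:null}, and the parts are combined in Section~\ref{sec:comb}.

\subsection{Evaluating a linear tree}
\label{sec:eval}

A \emph{query} at the node $v$ is a rational row $a$ with $\size{a}\le s_v$, and its value is $az_v$. Assume that there are at most $D$ queries at each node. Attach each of them to $v$ as an additional child $q$ with $T_q=a$, so that the scalar $z_q$ is its value.

An approximation of $z_v$ with $\Ot(s_v)$ digits is not enough, since the queries below $v$ may cancel many more digits. Instead, only the part of $z_v$ that is seen by the unanswered, or \emph{pending}, queries will be approximated. This part changes at most $D$ times.

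For a query $q$ below $v$, multiplication along the path gives a row $a_{v,q}$ of size $\Ot(s_v)$ with $z_q=a_{v,q}z_v$. Let $R_v$ be the RREF of the rows $a_{v,q}$ of the pending queries below $v$, and put $y_v=R_vz_v$. For a query, $R_q=1$ while it is pending, and $R_q$ is empty afterwards. The row space of $R_v$ is spanned by at most $D$ of the rows $a_{v,q}$, so $\size{R_v}=\Ot(s_v)$ whichever queries are pending.

The matrix $R_v$ is also the RREF of the matrices $R_cT_c$ stacked over the children of $v$. This stack is thus $E_vR_v$, where $E_v$ has full column rank, and
\begin{equation}
(y_c)_c=E_vy_v.\label{eq:children}
\end{equation}
Both $R_v$ and $E_v$ are obtained from the children in time $\Ot(s_v)$. Fix an a priori integer bound $\chi_v=\Ot(s_v)$ such that $\|E_v\|_\infty,\|E_v^\dagger\|_\infty\le2^{\chi_v}$ for every set of pending queries. Define precisions by $p_q=s_v$ for a query at $v$, and
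\[
p_v=\max_cp_c+2\chi_v+4
\]
for the other nodes, where an empty maximum is zero. Since the depth is logarithmic, $p_v=\Ot(s_v)$.

A node is \emph{marked} when $y_v\neq0$ and a vector $\hat y_v$ with $p_v+O(1)$ bits per entry and a common exponent is stored, such that $\|\hat y_v-y_v\|_\infty\le2^{-p_v}\|y_v\|_\infty$.

\begin{lemma}
\label{lem:mark}
If a node $v$ that is not a query is marked, then one of its children can be marked in time $\Ot(s_v)$.
\end{lemma}
\begin{proof}
Put $\eta=E_vy_v\ne0$ and compute $\hat\eta=E_v\hat y_v$. Since $y_v=E_v^\dagger\eta$,
\[
\|\hat\eta-\eta\|_\infty\le\delta\|\eta\|_\infty,\qquad\delta=2^{2\chi_v-p_v}.
\]
Choose a child $c$ whose block in~\eqref{eq:children} contains an entry of $\hat\eta$ of largest magnitude. Then $\delta\le2^{-p_c-4}$ and $\|y_c\|_\infty\ge(1-2\delta)\|\eta\|_\infty\ge\|\eta\|_\infty/2>0$. The error in this block is therefore at most $2^{-p_c-3}\|y_c\|_\infty$, and rounding the block gives $\hat y_c$. The exponents have $\Ot(1)$ bits, because all $y_v$ have size $\Ot(S)$.
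\end{proof}

\begin{algorithm}[ht]
\caption{Evaluation of a linear tree}\label{alg:eval}
\begin{algorithmic}[1]
\STATE Compute all $R_v$ from the bottom up. No node is marked.
\WHILE{some query is pending}
\IF{the root is not marked}
\STATE Compute $y_{\mathrm{root}}$ exactly.
\STATE If it is zero, answer $0$ to all pending queries and stop. Otherwise round it and mark the root.
\ENDIF
\STATE Walk from the root through marked nodes to a query $q$, using Lemma~\ref{lem:mark} whenever the current node has no marked child.
\STATE Answer $\hat y_q$, make $R_q$ empty and unmark $q$.
\STATE Recompute $R_v$ for the successive ancestors $v$ of $q$. Unmark those where $R_v$ changes, and stop at the first one where it does not.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:eval}
For a linear tree of dimension $D$ with at most $D$ queries per node, Algorithm~\ref{alg:eval} computes the value of every query at every node $v$ with relative error at most $2^{-s_v}$, in total time $\Ot(S)$. In particular, all zeros and signs are exact.
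\end{theorem}
\begin{proof}
The vector $y_v$ changes only when $R_v$ does, and then $v$ is unmarked. If $R_v$ does not change, then neither do the matrices of its ancestors. Hence all marks remain valid, and each answer $\hat y_q$ has the required accuracy. If $y_{\mathrm{root}}=0$, all pending values are zero, since they are linear combinations of its entries.

The row space of each $R_c$ only shrinks. Thus $R_c$ changes at most $D$ times, and $c$ is marked at most $D$ times. A node $v$ has at most $D+2$ children, so Lemma~\ref{lem:mark} is applied at $v$ at most $D(D+2)$ times, and $R_v$ is recomputed at most that often. By~\eqref{eq:sum} this takes time $\Ot(S)$ in total. The root vector is evaluated at most $D+1$ times, in time $\Ot(S)$ each. Finally, there are $O(ND)$ passes through the loop, and the walk in each takes additional time $\Ot(1)$.
\end{proof}

\subsection{Linear trees for subspace recursions}
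\label{sec:subspace}

For $t\in\mathbb{Z}_{0,N}$, let $\cR_t\subseteq\R^{d_t}\times\R^{d_{t+1}}$ be a linear relation, that is, a subspace. It is given by $O(d)$ rational equations of total size at most $s_t$, where $d_t\le d$ and $d_{N+1}=0$. Consider the recursion
\begin{equation}
\cS_{N+1}=\{0\},\quad\cS_t=\cR_t\cS_{t+1}\triangleq\{\eta\mid(\eta,\xi)\in\cR_t\text{ for some }\xi\in\cS_{t+1}\}.\label{eq:subspace}
\end{equation}
A step of~\eqref{eq:subspace} need not be continuous. It will now be shown that every interval nevertheless contains at most $d+1$ subspaces from which all its other subspaces can be recovered with a controlled loss of accuracy.

Fix a node $v=[r,e)$. For $t\in v$, let $\cR_{t,e}$ be the composition of $\cR_t,\ldots,\cR_{e-1}$, so that $\cS_t=\cR_{t,e}\cS_e$. Define
\[
\begin{gathered}
\cD_t=\{\xi\mid(\eta,\xi)\in\cR_{t,e}\text{ for some }\eta\},\\
\cK_t=\{\xi\mid(0,\xi)\in\cR_{t,e}\},\qquad\cI_t=\{\eta\mid(\eta,0)\in\cR_{t,e}\}.
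\end{gathered}
\]
These spaces depend only on the data in $v$, and Lemma~\ref{lem:elim} gives them for any one $t$ in time $\Ot(s_v)$. For $t,t+1\in v$,
\[
\cK_{t+1}\subseteq\cK_t\subseteq\cD_t\subseteq\cD_{t+1}.
\]
Hence $\dim\cD_t-\dim\cK_t$ is monotone in $t$, and $v$ splits into at most $d+1$ subintervals on which the pair $(\cD_t,\cK_t)$ is constant. They are found by bisection in time $\Ot(s_v)$. Call them the \emph{classes} of $v$, and call the first index of each class an \emph{anchor} of $v$.

Let $\Pi_t$ be the orthogonal projector onto $\cI_t$. Let $\Phi_t$ vanish on $\cD_t^\perp$ and map $\xi\in\cD_t$ to the unique $\eta\perp\cI_t$ with $(\eta,\xi)\in\cR_{t,e}$. Explicitly, $\Phi_t=(I-\Pi_t)Z_1Z_2^\dagger$ if the columns of $[Z_1^T\;Z_2^T]^T$ span $\cR_{t,e}$. Then
\begin{equation}
\cS_t=\Phi_t(\cS_e\cap\cD_t)\oplus\cI_t,\qquad\ker\Phi_t=\cK_t\oplus\cD_t^\perp.\label{eq:split}
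\end{equation}
A basis matrix is called \emph{good} if all its singular values lie in $[1/2,2]$. The empty matrix is a good basis of $\{0\}$.

\begin{lemma}
\label{lem:transfer}
Let $t$ and $\tau$ belong to the same class of $v$, and let $Y$ be a good basis of $\cS_\tau$. Put
\[
\Theta=\Phi_t\Phi_\tau^\dagger,\qquad\Theta'=\Phi_\tau\Phi_t^\dagger,\qquad V=\begin{bmatrix}\Theta Y&\Pi_t\end{bmatrix}.
\]
Then $\range V=\cS_t$, $\|V\|\le2\|\Theta\|+1$, $\|V^\dagger\|\le2\|\Theta'\|+1$, and
\begin{equation}
\dim\cS_t=\dim\cS_\tau-\dim\cI_\tau+\dim\cI_t.\label{eq:dim}
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:split}, $\Phi_t$ and $\Phi_\tau$ have the same null space and act on the same space $\cS_e\cap\cD_t$. This gives~\eqref{eq:dim}, $\Theta\Phi_\tau=\Phi_t$ and $\Theta'\Phi_t=\Phi_\tau$. Moreover, $\Theta$ vanishes on $\cI_\tau$ and $\Theta'$ on $\cI_t$, since these spaces are orthogonal to the ranges of $\Phi_\tau$ and $\Phi_t$. Hence $\Theta\cS_\tau=\Phi_t(\cS_e\cap\cD_t)$ and $\range V=\cS_t$. The bound on $\|V\|$ is immediate.

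Write $\eta\in\cS_t$ as $\Phi_t\xi+\Pi_t\eta$ with $\xi\in\cS_e\cap\cD_t$. Then $\Theta'\eta=\Phi_\tau\xi\in\cS_\tau$, so $\Theta'\eta=Y\alpha$ with $\|\alpha\|\le2\|\Theta'\|\|\eta\|$. Since $\Theta Y\alpha+\Pi_t\eta=\eta$, the bound on $\|V^\dagger\|$ follows.
\end{proof}

The matrices $\Theta$ and $\Theta'$ have size $\Ot(s_v)$. Hence there is an a priori integer $\kappa_v=\Ot(s_v)$ such that the $k=\dim\cS_t$ nonzero singular values of $V$ lie in $[2^{-\kappa_v},2^{\kappa_v}]$, whatever $\cS_e$ is.

The next step is to find a matrix $U$ of size $\Ot(s_v)$ such that $VU$ is a good basis. Assume $k\ge1$, put $\beta_v=(2^{2\kappa_v+2}\sqrt{2d})^d$, and let $\hat V$ have $O(\log\beta_v)$ bits per entry and satisfy
\begin{equation}
\|\hat V-V\|\le1/(8\beta_v).\label{eq:Vhat}
\end{equation}
Then $\sigma_k(\hat V)\ge2^{-\kappa_v-1}$ and $\|\hat V\|\le2^{\kappa_v+1}$. Perform $k$ exact Gram-Schmidt steps on $\hat V$, each time selecting the column with the largest residual. Before each step, the residual matrix differs from $\hat V$ by a matrix of rank less than $k$, so its norm is at least $\sigma_k(\hat V)$. There are at most $2d$ columns, and hence each selected residual has norm at least $2^{-\kappa_v-1}/\sqrt{2d}$. The product of these $k$ norms is the product of the singular values of the selected columns of $\hat V$. The smallest of these singular values is therefore at least $1/\beta_v$.

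Scale the orthogonalized columns by powers of two to norms in $[2/3,4/3]$. The result is $\hat VU$, where $U$ is nonzero only in the selected rows, $\size{U}=\Ot(s_v)$ and $\|U\|\le4\beta_v/3$. By~\eqref{eq:Vhat}, $\|VU-\hat VU\|\le1/6$. Consequently,
\begin{equation}
Y'=\begin{bmatrix}\Theta Y&\Pi_t\end{bmatrix}U\label{eq:newbasis}
\end{equation}
is a good basis of $\cS_t$. Note that the approximation is used only to choose $U$. The basis $Y'$ spans $\cS_t$ exactly, and once $U$ is chosen it is an affine function of $Y$.

\begin{theorem}
\label{thm:subspace}
For the recursion~\eqref{eq:subspace}, one can compute in time $\Ot(S)$ all dimensions $\dim\cS_t$, and a linear tree of dimension at most $1+(d+1)d^2$ with weights $\Ot(s_t)$, whose vector at each leaf $t$ consists of the number $1$ and the entries of a good basis $Y_t$ of $\cS_t$.
\end{theorem}
\begin{proof}
Let $z_v$ consist of the number $1$ and a good basis of $\cS_\tau$ for each anchor $\tau$ of $v$. At the root these bases are computed exactly by Lemma~\ref{lem:elim}, orthogonalization and scaling. Every anchor $t$ of a child $c$ of $v$ lies in the class of some anchor $\tau$ of $v$. Define its basis by~\eqref{eq:newbasis}, and obtain its dimension from~\eqref{eq:dim}. This gives $z_c=T_cz_v$ with $\size{T_c}=\Ot(s_v)$. The only anchor of a leaf is its own stage.

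It remains to supply the matrices $\hat V$. Put $h_v=0$ at the leaves, and
\[
h_v=\max_ch_c+\kappa_v+\lceil\log\beta_v\rceil+4
\]
at the other nodes, so that $h_v=\Ot(s_v)$. Proceed from the root downwards, keeping for each basis $Y$ at $v$ a rounded approximation with $\|\hat Y-Y\|\le2^{-h_v}$. The matrix $V'=[\Theta\hat Y\;\,\Pi_t]$ satisfies $\|V'-V\|\le2^{-h_c}/(16\beta_v)$. Rounding it gives $\hat V$ as in~\eqref{eq:Vhat}, and thereby $U$. Furthermore, $\|V'U-Y'\|\le2^{-h_c}/12$, so rounding $V'U$ gives the approximation required at $c$. The work at $v$ is $\Ot(s_v)$, and~\eqref{eq:sum} completes the proof.
\end{proof}

\subsection{Removing the singularity}
\label{sec:null}

The pivot blocks may have quadratic total size, but it will now be shown that their null spaces never do. A \emph{zero-cost trajectory} on $[t,e)$ satisfies
\begin{equation}
x_{\tau+1}=A_\tau x_\tau+B_\tau w_\tau,\qquad Q_\tau\begin{bmatrix}x_\tau\\w_\tau\end{bmatrix}=0\label{eq:zero}
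\end{equation}
for all $\tau\in[t,e)$. Let $\cN_{t,e}$ be the space of first inputs $w_t$ of such trajectories with $x_t=0$ and $x_e=0$. The number $\frac12w^TG_{t+1}w$ is the attained minimal homogeneous cost from $x_t=0$ and $w_t=w$, and hence $\ker G_{t+1}=\cN_{t,N+1}$. Let $\Omega_t$ be the orthogonal projector onto this space.

\begin{lemma}
\label{lem:null}
All $\Omega_t$ can be computed exactly in time $\Ot(L)$. In particular, $\sum_t\size{\Omega_t}=\Ot(L)$.
\end{lemma}
\begin{proof}
Use the sizes of the stage data as weights. The spaces $\cN_{t,e}$, $t\in v$, are determined for each node $v=[r,e)$ from the bottom up. A leaf is handled directly. If $v$ has the children $[r,m)$ and $[m,e)$, nothing changes for $t\ge m$.

For $t\in\mathbb{Z}_{r,m}$, let $\cE_t$ be the space of states $x_m$ on zero-cost trajectories on $[t,e)$ with $x_t=0$ and $x_e=0$. Extension by zero shows that $\cE_{t+1}\subseteq\cE_t$ and $\cN_{t,m}\subseteq\cN_{t,e}$ for $t<m$. Suppose that $\cE_{t+1}=\cE_t$, and take a trajectory which shows that $w\in\cN_{t,e}$. Subtract one that starts from $x_{t+1}=0$ and has the same $x_m$. The difference has the first input $w$ and $x_m=0$. Hence $\cN_{t,e}=\cN_{t,m}$.

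Thus $\cN_{t,e}$ has to be recomputed only at the at most $n_x$ indices where $\dim\cE_t$ changes. These indices are found by bisection. By Lemma~\ref{lem:elim}, each probe and each recomputation takes time $\Ot(s_v)$, and~\eqref{eq:sum} gives the result.
\end{proof}

Define the \emph{regularized problem} by replacing each $Q_{w,t}$ with $Q_{w,t}+\Omega_t$. Its size is $\Ot(L)$. The matrix $\bar G_{t+1}=G_{t+1}+\Omega_t$ is positive definite, and
\begin{equation}
\bar G_{t+1}^{-1}=G_{t+1}^\dagger+\Omega_t,\qquad H_{t+1}\Omega_t=0.\label{eq:reg}
\end{equation}
Backward induction in~\eqref{eq:ric} shows that the regularized problem has the same $P_t$ and $K_{t+1}$ as the original one, and the pivot blocks $\bar G_{t+1}$. An individual block can be very ill-conditioned, but the total loss is limited.

\begin{lemma}
\label{lem:total}
$\sum_{t<N}\log\big(2+\|\bar G_{t+1}\|+\|\bar G_{t+1}^{-1}\|+\|K_{t+1}\|\big)=\Ot(\Gamma)$.
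\end{lemma}
\begin{proof}
Write $\log^+\alpha=\log\max\{1,\alpha\}$. By~\eqref{eq:ric}, the sums of $\log^+\|\bar G_{t+1}\|$ and of $\log^+\|H_{t+1}\|$ are $\Ot(\Gamma)$. Since $K_{t+1}=-\bar G_{t+1}^{-1}H_{t+1}^T$, it remains to bound the inverses.

The dynamics constraints are unit triangular in the states. Hence the KKT determinant of the regularized problem equals, up to sign, the determinant of the Hessian after elimination of the states. The unit triangular change of variables $w_t\mapsto w_t-K_{t+1}x_t$ makes this Hessian block diagonal with the blocks $\bar G_{t+1}$. The KKT determinant is thus $\pm\prod_t\det\bar G_{t+1}\ne0$. Clearing denominators row by row multiplies it by at most $2^{\Ot(L)}$ and makes it an integer, so $-\sum_t\log\det\bar G_{t+1}\le\Ot(L)$. Now sum the inequalities
\[
\log^+\|\bar G_{t+1}^{-1}\|\le-\log\det\bar G_{t+1}+n\log^+\|\bar G_{t+1}\|.\qedhere
\]
\end{proof}

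\subsection{The factorization and the modifications}
\label{sec:comb}

Let $\cR_t$ be the relation between $(x_t,\lambda_t,w_t)$ and $(x_{t+1},\lambda_{t+1},w_{t+1})$ that is given by~\eqref{eq:kkt} for the homogeneous regularized problem. Substituting $\lambda_{t+1}=P_{t+1}x_{t+1}$ shows by induction that
\[
\cS_t=\{(x,P_tx,K_{t+1}x)\mid x\in\R^{n_x}\},
\]
where $K_{N+1}$ is empty. Partition the good basis $Y_t$ from Theorem~\ref{thm:subspace} accordingly into the blocks $X_t$, $\Lambda_t$ and $W_t$. Do the same for $\tilde\cW$, and put
\[
\Delta_t\triangleq\tilde\Lambda_t^TX_t-\tilde X_t^T\Lambda_t.
\]
The blocks $X_t$ and $\tilde X_t$ are invertible, and the symmetry of $\tilde P_t$ gives
\begin{equation}
P_t=\Lambda_tX_t^{-1},\qquad K_{t+1}=W_tX_t^{-1},\qquad\tilde P_t-P_t=\tilde X_t^{-T}\Delta_tX_t^{-1}.\label{eq:recover}
\end{equation}
Since the bases are good,
\begin{equation}
\begin{gathered}
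\|X_t^{-1}\|\le2(1+\|P_t\|+\|K_{t+1}\|),\qquad\|\Delta_t\|\le8\min\{1,\|\tilde P_t-P_t\|\},\\
\|\Lambda_t\|\le2\min\{1,\|P_t\|\},\qquad\|W_t\|\le2\min\{1,\|K_{t+1}\|\}.
\end{gathered}\label{eq:bounds}
\end{equation}
The entries of $Y_t$, $\tilde Y_t$ and $\Delta_t$ are linear functions of the leaf vector in the tensor product of the two linear trees. Any cancellation in $\tilde P_t-P_t$ can therefore be left to Algorithm~\ref{alg:eval}.

\begin{theorem}
\label{thm:main}
Consider a convex MPC problem with input bounds and rational data of size $L$, and two working sets $\cW$ and $\tilde\cW$.
\begin{enumerate}
\item[(i)] All null spaces $\ker G_{t+1}$ and all ranks of the $P_t$ can be computed exactly in time $\Ot(L)$. If one working set contains the other, the same holds for the ranks of all $\tilde P_t-P_t$.
\item[(ii)] With $\Gamma$ as in~\eqref{eq:Gamma}, one can compute in total time $\Ot(\Gamma)$, for all $t$ and each
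\[
M\in\{P_t,\;K_{t+1},\;G_{t+1},\;G_{t+1}^\dagger,\;\tilde P_t-P_t\},
\]
a matrix $\hat M$ with $\|\hat M-M\|\le2^{-b}\min\{1,\|M\|\}$.
\end{enumerate}
By symmetry, both statements also hold for the factorization of $\tilde\cW$.
\end{theorem}
\begin{proof}
(i) The null spaces are given by Lemma~\ref{lem:null}. The space $\ker P_t$ consists of the initial states of zero-cost trajectories on $[t,N+1)$. It satisfies~\eqref{eq:subspace} with the relations obtained by eliminating the input from~\eqref{eq:zero}, so Theorem~\ref{thm:subspace} gives its dimension.

Now let $\cW\subseteq\tilde\cW$, so that $\tilde P_t\succeq P_t$. Take the homogeneous equations~\eqref{eq:kkt} for $\cW$, without regularization. Add the equations that the components of $w_t$ which are fixed in $\tilde\cW$ vanish, and eliminate $w_t$. This gives a recursion~\eqref{eq:subspace} for spaces $\cS_t'$ of pairs $(x,\lambda)$. By induction and $\ker G_{t+1}\subseteq\ker H_{t+1}$, each such pair has $\lambda=P_tx$. The KKT conditions are necessary and sufficient for optimality. Hence a state $x$ occurs in $\cS_t'$ exactly when some optimal trajectory from $x$ for $\cW$ is feasible for $\tilde\cW$. Since both minima are attained, this means that $x^T\tilde P_tx=x^TP_tx$, or equivalently $x\in\ker(\tilde P_t-P_t)$. Thus $\rank(\tilde P_t-P_t)=n_x-\dim\cS_t'$, and Theorem~\ref{thm:subspace} applies.

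(ii) Construct the two linear trees and their tensor product once, in time $\Ot(L)$. For any positive integers $p_t$, Theorem~\ref{thm:eval} with increased weights gives all entries of $Y_t$, $\tilde Y_t$ and $\Delta_t$ with relative error $2^{-p_t}$, in time $\Ot(L+\sum_tp_t)$.

First the norms of the inverses are estimated. If $\|\hat X-X\|\le\epsilon$ and $\hat X$ is invertible with $\epsilon\|\hat X^{-1}\|_F\le1/2$, then $\|\hat X^{-1}\|_F$ determines $\|X^{-1}\|$ within a factor $2\sqrt n$. This test succeeds as soon as $\epsilon\le1/(4\sqrt n\|X^{-1}\|)$. Start with all $p_t=1$, and repeatedly double $p_t$ at the stages where the test fails for $X_t$ or $\tilde X_t$. Put $\gamma_t=\log(2+\|X_t^{-1}\|+\|\tilde X_t^{-1}\|)$. By~\eqref{eq:bounds} and Lemma~\ref{lem:total}, $\sum_t\gamma_t=\Ot(\Gamma)$. Hence there are $\Ot(1)$ rounds, and each takes time $\Ot(\Gamma)$.

Next, given targets $b_t$, take $p_t=b_t+3\gamma_t+O(\log(2n))$. Round each computed matrix to a common exponent and evaluate~\eqref{eq:recover}. The error in each product is at most $(2n)^{O(1)}2^{3\gamma_t-p_t}$ times $\|\Lambda_t\|$, $\|W_t\|$ or $\|\Delta_t\|$, respectively. By~\eqref{eq:bounds}, this gives $P_t$, $K_{t+1}$ and $\tilde P_t-P_t$ with error at most $2^{-b_t}\min\{1,\|M\|\}$, in time $\Ot(\Gamma+\sum_tb_t)$.

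Finally, $\bar G_{t+1}=Q_{w,t}+\Omega_t+B_t^TP_{t+1}B_t$ can now be computed to any absolute accuracy by increasing $b_{t+1}$. The same doubling procedure estimates all $\|\bar G_{t+1}^{-1}\|$. The case $G_{t+1}=0$ is recognized from $\Omega_t=I$. Otherwise $\|G_{t+1}\|\ge1/\|\bar G_{t+1}^{-1}\|$ and $\|G_{t+1}^\dagger\|\ge1/\|\bar G_{t+1}\|$. By~\eqref{eq:reg}, the required approximations of $G_{t+1}$ and $G_{t+1}^\dagger$ are therefore obtained with
\[
b_{t+1}=b+O\big(\size{B_t}+\log(2n)+\log(2+\|\bar G_{t+1}\|+\|\bar G_{t+1}^{-1}\|)\big).
\]
By Lemma~\ref{lem:total}, these targets and those used in the doubling sum to $\Ot(\Gamma)$.
\end{proof}

\begin{remark}
The cost with $w=0$ is an upper bound on the cost-to-go for every working set. Assume that each data entry has at most $\ell$ bits and that all products $A_{\tau-1}\cdots A_t$ are bounded by a polynomial in $N$, as for a fixed time-invariant plant without eigenvalues outside the unit circle. Then $\Gamma=\Ot(N(\ell+b))$ for all pairs of working sets.
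\end{remark}

If the dependence on $n$ is disregarded, more can be obtained.

\begin{corollary}
For fixed $n$ and any two working sets, every entry of every $P_t$, $K_{t+1}$ and $\tilde P_t-P_t$ can be computed with relative error $2^{-b}$, and the rank of every $\tilde P_t-P_t$ exactly, in time $(L+Nb)\log^{O(1)}(L+Nb)$.
\end{corollary}
\begin{proof}
By~\eqref{eq:recover} and Cramer's rule, each entry is a quotient of two polynomials of degree at most $2n$ in the entries of $Y_t$ and $\tilde Y_t$, with integer coefficients bounded in terms of $n$. The minors of $\Delta_t$, which determine $\rank(\tilde P_t-P_t)$, are such polynomials too. All of them are linear functions of the leaf vector in the $2n$-th tensor power of the two stacked trees. Add $b+3$ to the weights and apply Theorem~\ref{thm:eval}.
\end{proof}

\section{Extension to Search Directions and Ratio Tests}
\label{sec:as}

An AS solver also has to decide whether~\eqref{eq:uftoc} has a solution, which slacks and multipliers are negative, and which constraint blocks a step. In this section these decisions are made exactly, with no dependence on $\|P_t\|$.

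Let $\zeta_t=(x_t,\lambda_t,w_t)$ be the unique KKT solution of the regularized problem, and put $z_v=(1,\zeta_r,\zeta_e)$ for $v=[r,e)$. The unknowns $\zeta_{r+1},\ldots,\zeta_{e-1}$ occur only in the equations of the stages in $v$. The KKT matrix is nonsingular, so these equations determine them from $\zeta_r$ and $\zeta_e$. Use the sizes of the regularized stage data as weights. Lemma~\ref{lem:elim} then expresses $\zeta_m$ at the midpoint as a linear function of $z_v$ in time $\Ot(s_v)$, and it also gives $\zeta_0$ exactly. Hence the $z_v$ form a linear tree, which is constructed in time $\Ot(L)$.

A \emph{stage function} is a rational affine function of $(\zeta_t,\zeta_{t+1})$. Examples are the slacks of the bounds on $w_t$ and the multipliers of the fixed inputs. If a second set of affine data $(\bar x,a_t,l_{x,t},l_{w,t})$ is given, a stage function may also depend on the corresponding $(\zeta_t',\zeta_{t+1}')$. In this section, $L$ includes the sizes of these data and of the stage functions, of which there are $O(n)$ per stage.

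\begin{theorem}
\label{thm:as}
The following can be done in time $\Ot(L+Nb)$.
\begin{enumerate}
\item[(i)] Compute all entries of $\zeta$ and all stage functions with relative error $2^{-b}$.
\item[(ii)] Decide whether~\eqref{eq:uftoc} has a solution. If it has, then $\zeta$ is its unique KKT solution with $w_t\perp\ker G_{t+1}$ for all $t$. If not, compute with entrywise relative error $2^{-b}$ a feasible direction of zero curvature and negative slope.
\item[(iii)] For pairs $(f_i,g_i)$ of stage functions, each pair at one stage, determine exactly $\min\{f_i/g_i\mid g_i>0\}$ and all indices that attain it, or report that no $g_i$ is positive.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Stack the trees of $\zeta$ and $\zeta'$, increase the weights, and apply Theorem~\ref{thm:eval}.

(ii) By (i), it can be decided whether $\Omega_tw_t=0$ for all $t$. If so, $\zeta$ satisfies the original KKT conditions. Conversely, assume that~\eqref{eq:uftoc} has a solution. The objective is affine along every zero-cost trajectory with $x_0=0$, and hence constant along it. For $t=0,1,\ldots$ in turn, subtract from the solution a zero-cost trajectory that vanishes before time $t$ and whose input at $t$ is the component of the current input in $\ker G_{t+1}$. This gives a solution at which the added cost $\frac12\sum_t\|\Omega_tw_t\|^2$ is zero. Any such solution also solves the regularized problem, and so it coincides with $\zeta$.

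If there is no solution, choose $\tau$ and $i$ with $(\Omega_\tau w_\tau)_i\ne0$, and let $\sigma$ be the sign of this entry. Put $\omega_\tau=\sigma\Omega_\tau e_i$, where $e_i$ is a coordinate vector, and $\omega_t=0$ for $t\ne\tau$. The same successive construction gives a zero-cost trajectory $(\delta x,\delta w)$ with $\delta x_0=0$ and $\Omega_t\delta w_t=\omega_t$ for all $t$. It minimizes the homogeneous cost plus $\frac12\sum_t\|\Omega_t\delta w_t-\omega_t\|^2$. This is the regularized problem with other affine data, so the trajectory is computed by (i). The regularized objective has zero derivative at $\zeta$ in this direction. The slope of the original objective is therefore $-(\Omega_\tau w_\tau)^T\omega_\tau=-|(\Omega_\tau w_\tau)_i|<0$.

(iii) Discard the indices with $g_i\le0$ using (i), and hold a tournament from the leaves to the root. The candidates at a leaf are its remaining indices, and the candidates at an inner node $v$ are one winner from each child that has one. Multiplication along the paths expresses their $f_i$ and $g_i$ as linear functions of the stacked vector $z_v$, of size $\Ot(s_v)$. Two candidates are compared by the sign of $f_ig_j-f_jg_i$, which is a linear function of $z_v\otimes z_v$. Thus all comparisons at one height of the tree are made by one application of Theorem~\ref{thm:eval}, and logarithmically many applications suffice. The recorded ties give all minimizers. The minimum itself is evaluated exactly from the root vector.
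\end{proof}

\begin{remark}
Parts (i) and (ii) give an exact check of the optimality conditions at the pseudo-inverse solution for a proposed working set. Part (iii) is the step length computation in parametric AS methods such as~\cite{fbd}, whose iterates lie on a line determined by the working set and two sets of affine data. An iterate that depends on the whole history of the solver is not covered, unless its size is counted in $L$.
\end{remark}

\section{Conclusions}
\label{sec:concl}

For convex MPC problems with rational data and input bounds, the rank decisions in the singular Riccati factorization can be made exactly in time that is quasi-linear in the size of the data and polynomial in the stage dimension. The same holds for the ranks of the modifications when constraints are only added or only removed. The factorization and the modifications of the cost-to-go matrices can be computed to normwise relative accuracy at an additional cost that depends only on the requested digits and on the magnitudes of the cost-to-go matrices.

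The results are asymptotic. The polynomial factors have not been optimized, and no implementation has been evaluated. The algorithm starts from the problem data, so no errors accumulate between AS iterations, but it does not use the low rank of a modification to save work. It remains open whether entrywise accuracy in the factorization, or deterministic exact ranks for simultaneous additions and removals, can be combined with a polynomial dependence on the stage dimension in quasi-linear time.

\end{document}
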